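# Sharp Robustness Guarantees for Outlier-Robust Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust Gromov-Wasserstein (RGW) model of Kong, Li, Tang and So estimates the Gromov-Wasserstein (GW) cost from contaminated data. Its known guarantee is one-sided, and is infinite when the outliers are disjoint from the clean data. We prove a two-sided guarantee for arbitrary outliers. For every choice of parameters, we determine the largest overestimate exactly and the largest underestimate up to constants. Under contamination level $\epsilon$ and $k>2$ moments, optimally tuned RGW has error of order $\epsilon^{\min\{1/2,\,1-2/k\}}$. We show that the minimax rate is $\epsilon^{1-2/k}$, so RGW is rate-optimal precisely when $k\le4$. For bounded data, we find the leading constant for RGW and the exact minimax risk. We also close a gap in the finite-sample theory of partial GW and prove recovery guarantees for the RGW transport plan.

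## 1 Introduction

The Gromov-Wasserstein (GW) problem [12] aligns two distributions using only the distances within each of them, which makes it suitable for graphs and shapes. Because all mass must be matched, a few distant points can change its value arbitrarily.

Several relaxations address this weakness. Partial GW [3, 5, 7] leaves some mass unmatched. Unbalanced GW [14] penalizes the marginals, and Tran et al. [15] give upper bounds for models of this kind under contamination. Chakrabarty et al. [4] truncate the distortion. Kong et al. [10] combine Kullback-Leibler (KL) penalties, of weights $\tau_i$, with KL ambiguity sets, of radii $\rho_i$. Such sets are also studied for linear transport in [16]. For observations
$$\mu=(1-\epsilon_1)\mu_c+\epsilon_1\mu_a,\qquad \nu=(1-\epsilon_2)\nu_c+\epsilon_2\nu_a, \tag{1}$$
the main result of Kong et al. [10, Theorem 2.3] is
$$\mathrm{RGW}(\mu,\nu)\le \mathrm{GW}(\mu_c,\nu_c)+\tau_1\Lambda_1+\tau_2\Lambda_2,\qquad 
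\Lambda_1=\Big(\epsilon_1-\frac{\rho_1}{\mathrm{KL}(\mu_a,\mu_c)}\Big)_+\mathrm{KL}(\mu_c,\mu_a), \tag{2}$$
with $\Lambda_2$ defined likewise. This bound does not exclude underestimation. Moreover, $\Lambda_1=\infty$ when $\epsilon_1>0$ and $\mu_a\perp\mu_c$, as happens when the outliers are additional nodes of a graph.

The strongest estimation guarantee that we know is due to Gong, Nietert and Goldfeld [9]. They use squared Euclidean distances, $k\ge4$ moments, and total variation contamination of level $\epsilon\le0.33$. They show that partial GW estimates the *square root* of the GW cost at the minimax rate $\epsilon^{1/2-2/k}$. Their finite-sample bound depends on the larger of the two dimensions, and they leave open whether this is necessary. They do not study the transport plan, whose recovery is posed as a question in [10].

In this work, we determine the worst-case error of RGW and compare it with that of the best estimator. The main tool is a rounding estimate that splits the unmatched clean mass into two parts. The part caused by outliers is small in $L^1$, and the part caused by the KL relaxation is small in $L^2$.

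**Our Contributions** The results are as follows.

- We strengthen (2) to a two-sided bound that does not depend on the outlier distributions and is sharp for all parameters (Theorem 2.3). We then find the best tuning (Corollary 2.5).
- We determine the minimax rate for the GW cost, and the exact minimax risk for bounded data (Theorem 3.1). In the setting of [9], the error bound for the cost improves from $\epsilon^{1/2-2/k}$ to $\epsilon^{1-4/k}$.
- We show that contamination does not enlarge the two-sample error term, so the rate depends on the smaller dimension (Corollary 3.2).
- We prove that RGW plans are close to nearly optimal clean couplings. On rigid graphs with $n$ nodes, they match all but $O(\epsilon n)$ nodes correctly (Theorems 4.1 and 4.2).

## 2 Problem Formulation

This section recalls the model and states the main theorem.

Throughout, $(X,d_X)$ and $(Y,d_Y)$ are complete separable metric spaces. A finite positive measure $\pi$ on $X\times Y$ has mass $|\pi|$ and marginals $\pi_1,\pi_2$. Identifying finite measures with their densities, we write
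$$\|p-p'\|=\int|p-p'|,\quad H(p,p')^2=\int(\sqrt p-\sqrt{p'})^2,\quad \mathrm{KL}(p,p')=\int\Big(p\log\frac p{p'}-p+p'\Big).$$
This is the form of KL used for unnormalized measures in [10, Appendix C]. We set $\mathrm{TV}(p,p')=\frac12\|p-p'\|$, and $\mathrm{kl}(s,t)$ is the KL divergence between Bernoulli laws. We use the standard inequalities $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. We also use Pinsker's inequality $\|p-p'\|^2\le2\,\mathrm{KL}(p,p')$ for masses at most one. It follows from Cauchy–Schwarz and $3(x-1)^2\le(2x+4)(x\log x-x+1)$.

### 2.1 Robust Gromov-Wasserstein

Fix $q\ge1$. The case $q=1$ is that of [10], and $q=2$ is that of [9]. The constants in $\lesssim$ and $\asymp$ depend only on $q$.

**Definition 2.1 (Gromov-Wasserstein).** For $z=(x,y)$ and $z'=(x',y')$, let
$$L(z,z')=|d_X(x,x')^q-d_Y(y,y')^q|^2,\qquad \mathcal E(\pi)=\iint L\,d\pi\,d\pi .$$
The cost $\mathrm{GW}(\mu,\nu)$ is the infimum of $\mathcal E$ over the set $\Pi(\mu,\nu)$ of couplings.

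**Definition 2.2 (Robust Gromov-Wasserstein [10]).** Let $\rho_i\ge0$ and $\tau_i>0$. Then $\mathrm{RGW}(\mu,\nu)$ is the infimum of
$$J(\pi,\alpha,\beta)=\mathcal E(\pi)+\tau_1\mathrm{KL}(\pi_1,\alpha)+\tau_2\mathrm{KL}(\pi_2,\beta)$$
over finite positive measures $\pi$ and probability measures $\alpha,\beta$ with $\mathrm{KL}(\mu,\alpha)\le\rho_1$ and $\mathrm{KL}(\nu,\beta)\le\rho_2$.

For probability measures $p,\alpha$ and $t>0$,
$$\mathrm{KL}(tp,\alpha)=t\,\mathrm{KL}(p,\alpha)+t\log t-t+1. \tag{3}$$
Hence normalizing a plan of mass greater than one decreases $J$. We therefore include $|\pi|\le1$ in the definition of a *feasible triple*.

### 2.2 Robustness Guarantees

We consider two classes of clean distributions.

- For $k\in(2q,\infty]$, the class $\mathcal G_k(\sigma)$ consists of the laws $p$ with $\|d(\cdot,x_0)\|_{L^k(p)}\le\sigma$ for some point $x_0$.
- The class $\mathcal D(D)$ consists of the laws whose support has diameter at most $D$.

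An *instance* of a class consists of two spaces, clean laws $\mu_c,\nu_c$ in the class, and arbitrary laws $\mu_a,\nu_a$. The observations are given by (1), with $\epsilon_i\in[0,1)$. A supremum over a class ranges over all its instances. Put
$$R=\mathrm{RGW}(\mu,\nu),\quad G=\mathrm{GW}(\mu_c,\nu_c),\quad S=\sigma^{2q},\quad B=D^{2q},\quad \omega=1-\frac{2q}k,\quad\theta=\min\{\omega,\tfrac12\}.$$
The next quantities measure how much outlier mass remains after the best reweighting:
$$a_i=\min\{a\in[0,\epsilon_i]:\mathrm{kl}(\epsilon_i,a)\le\rho_i\},\qquad \kappa_i=-\log(1-a_i).$$
Finally, let $T=\tau_1+\tau_2$ and $m=\exp(-(\tau_1\kappa_1+\tau_2\kappa_2)/T)$.

**Theorem 2.3.** *The following hold for all $\epsilon_i\in[0,1)$, $\rho_i\ge0$ and $\tau_i>0$.*

*(a) For arbitrary clean and outlier distributions,*
$$R\le m^2G+T(1-m). \tag{4}$$
*Over either class, $\sup(R-G)=T(1-m)$.*

*(b) Over $\mathcal G_k(\sigma)$,*
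$$\sup(G-R)\asymp S\min\Big\{1,\ \sum_{i=1}^2\Big[\epsilon_i^{\omega}+\rho_i^{\theta}+(S/\tau_i)^{\theta/(1-\theta)}\Big]\Big\}.$$

*(c) Every instance of $\mathcal D(D)$ satisfies*
$$G-R\le\sum_{i=1}^2\Big[B\big(2\epsilon_i+\sqrt{2\rho_i}\big)+\frac{B^2}{2\tau_i}\Big].$$

The proof is in Appendix B, where we also check that, for $\epsilon_i>0$,
$$\epsilon_ie^{-1-\rho_i/\epsilon_i}\le a_i\le\epsilon_ie^{-\rho_i/\epsilon_i},\qquad \tau_1a_1+\tau_2a_2\le T(1-m)\le T\max_i a_i. \tag{5}$$
Thus a larger radius reduces the overestimate exponentially, but allows an underestimate of order $\rho_i^\theta$.

**Remark 2.4.** Inequality (4) remains true when $\kappa_i$ is replaced by $\min\{\kappa_i,\Lambda_i\}$ in the definition of $m$. Since $T(1-e^{-x/T})\le x$, this version implies (2).

**Corollary 2.5 (Best tuning).** *Let $\epsilon_1=\epsilon_2=\epsilon\in(0,1)$, and take infima over all four parameters $\rho_i,\tau_i$. Then*
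$$\inf_{\rho,\tau}\ \sup_{\mathcal G_k(\sigma)}|R-G|\asymp S\epsilon^\theta,\qquad \inf_{\rho,\tau}\ \sup_{\mathcal D(D)}|R-G|=B\big(\sqrt{2\epsilon}+O(\epsilon)\big).$$
*The first rate is attained by $\tau_i=S\epsilon^{\theta-1}$ and any $\rho_i\le\epsilon$. The second is attained by $\tau_i=B/\sqrt{2\epsilon}$ and $\rho_i=0$.*

In particular, for bounded data the ambiguity sets do not improve the leading term of the worst-case error.

## 3 Optimal Estimators

### 3.1 Problem Setup

An estimator is any real-valued function of the two observed metric measure spaces. The minimax risk is the infimum, over estimators, of the worst-case absolute error in estimating $G$. Besides (1), we consider the larger contamination model
$$\mathrm{TV}(\mu,\mu_c)\le\epsilon_1,\qquad\mathrm{TV}(\nu,\nu_c)\le\epsilon_2. \tag{6}$$
We study two estimators, in which $\pi$ ranges over probability measures:
$$\mathrm{PGW}(\mu,\nu)=\inf\{\mathcal E(\pi):(1-\epsilon_1)\pi_1\le\mu,\ (1-\epsilon_2)\pi_2\le\nu\},$$
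$$\mathrm{AGW}(\mu,\nu)=\inf_\pi\Big\{\mathcal E(\pi)+4^{q+1}S\big(\mathrm{TV}(\pi_1,\mu)+\mathrm{TV}(\pi_2,\nu)\big)^\omega\Big\}.$$
The first is partial GW [5], normalized as in [7]. The second adapts to the contamination levels: it uses $k$ and $\sigma$ but not $\epsilon_i$. Its form follows McShane's extension of Hölder functions [11]. A different total variation penalty appears in [3].

### 3.2 Minimax Analysis

**Theorem 3.1.** *(a) Let $\eta=\min\{1,\frac{\epsilon_1}{1-\epsilon_1}+\frac{\epsilon_2}{1-\epsilon_2}\}$. Under (1), the minimax risk over $\mathcal D(D)$ equals $B(\eta-\eta^2/2)$. It is attained by $\mathrm{PGW}+B(\eta-\eta^2/2)$.*

*(b) Under either (1) or (6), the minimax risk over $\mathcal G_k(\sigma)$ is $\asymp S(\epsilon_1+\epsilon_2)^\omega$. The lower bound holds already on the real line, and*
$$|\mathrm{AGW}(\mu,\nu)-G|\le4^{q+1}S(\epsilon_1+\epsilon_2)^\omega.$$
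*If $\epsilon_1=\epsilon_2=\epsilon\le\frac12$, then also $|\mathrm{PGW}(\mu,\nu)-G|\lesssim S\epsilon^\omega$.*

Comparing with Corollary 2.5, RGW can be tuned to the minimax rate as $\epsilon\to0$ if and only if $k\le4q$. For bounded data, its best error is asymptotic to $B\sqrt{2\epsilon}$, while the minimax risk is asymptotic to $2B\epsilon$.

For $q=2$ and $k>4$, part (b) gives
$$\big|\sqrt{\mathrm{PGW}(\mu,\nu)}-\sqrt G\big|\lesssim\min\big\{\sigma^2\epsilon^{1/2-2/k},\ \sigma^4\epsilon^{1-4/k}/\sqrt G\big\}.$$
The first term is the worst-case rate of [9, Theorem 2.2]. The second doubles the exponent whenever $G$ is bounded away from zero.

**Corollary 3.2 (Finite samples).** *Let $\hat\mu,\hat\nu$ be the empirical measures of $n$ independent samples from each of $\mu_c,\nu_c\in\mathcal G_k(\sigma)$, and put $\hat G=\mathrm{GW}(\hat\mu,\hat\nu)$. An adversary replaces at most $\epsilon n$ points in each sample, where $\epsilon\le\frac12$. Let $\tilde G$ be PGW at level $\epsilon$, computed from the corrupted samples. Then*
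$$\mathbb E|\tilde G-G|\le C_qS\epsilon^\omega+\mathbb E|\hat G-G|,\qquad 
\mathbb E\big|\tilde G^{1/2}-G^{1/2}\big|\le C_q(S\epsilon^\omega)^{1/2}+\mathbb E\big|\hat G^{1/2}-G^{1/2}\big|.$$

The sampling term in [9, Theorem 2.9] is the larger of the two one-sample errors. Here it is the clean two-sample error, which closes the dimension gap discussed after that theorem. For example, take $q=2$ and compactly supported laws on Euclidean spaces whose smaller dimension is $d>4$. Then $\mathbb E|\hat G-G|=O(n^{-2/d})$ by [17], with a constant depending on the dimensions and diameters. Hence $\mathbb E|\tilde G-G|=O(\epsilon+n^{-2/d})$.

The proofs are in Appendix C.

## 4 Recovery of the Transport Plan

### 4.1 General Spaces

The clean problem may have many nearly optimal couplings. The RGW plan is close to one of them.

**Theorem 4.1.** *Consider an instance of $\mathcal G_k(\sigma)$ with $\epsilon_1=\epsilon_2=\epsilon>0$, $\rho_i\le\epsilon$ and $\tau_i=S\epsilon^{\theta-1}$. For every feasible triple with $J(\pi,\alpha,\beta)\le R+S\epsilon^\theta$, there is $\gamma\in\Pi(\mu_c,\nu_c)$ such that*
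$$\|\pi-\gamma\|\lesssim\sqrt\epsilon,\qquad\mathcal E(\gamma)-G\lesssim S\epsilon^\theta.$$

### 4.2 Graph Alignment

Let $q=1$. Let $\mu_c$ and $\nu_c$ be uniform on $\{x_1,\dots,x_n\}$ and $\{y_1,\dots,y_n\}$, where $d_X(x_i,x_j)=d_Y(y_i,y_j)=d_{ij}\le D$. The true matching is $\Gamma=\{(x_i,y_i)\}_{i\le n}$. For $\lambda\in(0,1]$, call $(d_{ij})$ *$\lambda$-rigid* if
$$\mathcal E(\gamma)\ge\lambda B\,(1-\gamma(\Gamma))\qquad\text{for all }\gamma\in\Pi(\mu_c,\nu_c).$$
This is a version, for couplings, of the robust asymmetry studied in [13].

**Theorem 4.2.** *Let $(d_{ij})$ be $\lambda$-rigid, and assume (1) with $\epsilon_1=\epsilon_2=\epsilon\le(\lambda^2/128)^2$. Take $\rho_i\le\epsilon$ and $\tau_1=\tau_2=\tau\le B$. Every feasible triple with $J\le2\tau\epsilon$, and in particular every minimizer, satisfies*
$$\pi(x_i,y_i)>\tfrac12\pi_1(x_i)$$
*for all but $C\epsilon n/\lambda$ indices $i$, where $C$ is an absolute constant.*

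Selecting the largest entry in each row therefore recovers these nodes. The choice $\rho_i=0$, $\tau=B$ requires no knowledge of $\epsilon$. The order $\epsilon n$ is unavoidable, because the outliers can be indistinguishable twins of that many clean nodes. Other estimators for graphs with corrupted nodes are analyzed in [2].

**Proposition 4.3.** *Let $A$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $\frac12$. Put $d_{ij}=2-A_{ij}$ for $i\ne j$, and $D=2$. Then $(d_{ij})$ is $\frac1{120}$-rigid with probability tending to one as $n\to\infty$.*

The proofs are in Appendix D.

## 5 Conclusion

We determined the worst-case error of RGW under Huber contamination. The model is minimax rate-optimal for heavy tails, but no tuning takes it below order $\sqrt\epsilon$. Trimming, or a total variation penalty, removes this limitation. Our results concern global or nearly global minimizers, whereas the algorithm of [10] is only guaranteed to approach critical points. It remains to find conditions under which an efficient method reaches the objective values required in Section 4.

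## A Organization of the Appendix

- Appendix B proves the rounding lemma and the results of Section 2.
- Appendix C treats the minimax and finite-sample bounds.
- Appendix D treats recovery of the plan.

## B Proofs of the Robustness Guarantees in Section 2.2

### B.1 Rounding a Plan to the Clean Marginals

The construction is a variant of the rounding step of Altschuler et al. [1]. Given $\pi$ with $|\pi|\le1$, set
$$f=\frac{d(\pi_1\wedge\mu_c)}{d\pi_1},\qquad g=\frac{d(\pi_2\wedge\nu_c)}{d\pi_2},\qquad Q=f(x)g(y)\,\pi,\qquad\Delta=1-|Q|.$$
Then $Q\le\pi$, $Q_1\le\mu_c$ and $Q_2\le\nu_c$. Write $\mu_c-Q_1=\xi\mu_c$ and $\nu_c-Q_2=\zeta\nu_c$. Norms of $\xi$ and $\zeta$ are taken with respect to $\mu_c$ and $\nu_c$. We have $0\le\xi,\zeta\le1$ and $\|\xi\|_1=\|\zeta\|_1=\Delta$. Therefore
$$\gamma=Q+\Delta^{-1}(\xi\mu_c)\otimes(\zeta\nu_c)$$
belongs to $\Pi(\mu_c,\nu_c)$. If $\Delta=0$, we take $\gamma=Q$.

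**Lemma B.1.** *Let $M=2^{2q-1}S$.*

*(i) $\|\pi-\gamma\|\le2\Delta\le\|\pi_1-\mu_c\|+\|\pi_2-\nu_c\|$.*

*(ii) If $\mu_c,\nu_c\in\mathcal D(D)$, then $\mathcal E(\gamma)\le\mathcal E(\pi)+B(2\Delta-\Delta^2)$.*

*(iii) If $\mu_c,\nu_c\in\mathcal G_k(\sigma)$, then*
$$\mathcal E(\gamma)\le\mathcal E(\pi)+4M\big(\|\xi\|_{1/\omega}+\|\zeta\|_{1/\omega}\big)\le\mathcal E(\pi)+4^{q+1}S\Delta^\omega.$$

*(iv) Assume (6), and put $h=H(\pi_1,\mu)+H(\pi_2,\nu)$. For every $w\in(0,1]$,*
$$\max\{\|\xi\|_{1/w},\|\zeta\|_{1/w}\}\le(\epsilon_1+\epsilon_2)^w+(2h)^{\min\{2w,1\}}.$$

*Proof.* (i) Both $\pi-Q$ and $\gamma-Q$ are positive measures of mass at most $\Delta$. This gives the first inequality. Since $1-fg\le(1-f)+(1-g)$,
$$\Delta\le1-|\pi|+|(\pi_1-\mu_c)_+|+|(\pi_2-\nu_c)_+|.$$
Now use $\|\pi_1-\mu_c\|=2|(\pi_1-\mu_c)_+|+1-|\pi|$ and the same identity for $\pi_2$.

(ii) The positive measure $\gamma\otimes\gamma-Q\otimes Q$ has mass $2\Delta-\Delta^2$, and $L\le B$ on its support. Also $\mathcal E(Q)\le\mathcal E(\pi)$.

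(iii) Let $u=2^{2q-1}d_X(\cdot,x_0)^{2q}$, $v=2^{2q-1}d_Y(\cdot,y_0)^{2q}$ and $U(x,y)=u(x)+v(y)$. The triangle inequality and convexity give
$$L(z,z')\le d_X(x,x')^{2q}+d_Y(y,y')^{2q}\le U(z)+U(z').$$
With $W=\gamma-Q$, we have $\gamma\otimes\gamma\le Q\otimes Q+\gamma\otimes W+W\otimes\gamma$. Thus
$$\mathcal E(\gamma)\le\mathcal E(Q)+2\Delta\int U\,d\gamma+2\int U\,dW.$$
Under the clean laws, $u$ and $v$ have $L^{k/(2q)}$ norms at most $M$, and the conjugate exponent is $1/\omega$. Hence $\int U\,d\gamma\le2M$ and $\int U\,dW\le M(\|\xi\|_{1/\omega}+\|\zeta\|_{1/\omega})$. Both claims follow because each of these two norms lies in $[\Delta,\Delta^\omega]$.

(iv) We start from
$$\xi\mu_c=(\mu_c-\pi_1)_++\big(f(1-g)\pi\big)_1 .$$
For the first term, let $p,o,c$ be densities of $\pi_1,\mu,\mu_c$ with respect to a common measure. Then
$$(c-p)_+=(c-\max\{o,p\})_++(\min\{c,o\}-p)_+.$$
The first summand is at most $(c-o)_+$, so its integral is at most $\epsilon_1$. The square of the second is at most $4c(\sqrt o-\sqrt p)^2$. Its density with respect to $\mu_c$ therefore has $L^2(\mu_c)$ norm at most $2H(\pi_1,\mu)$.

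For the second term, let $p,o,c$ instead be densities of $\pi_2,\nu,\nu_c$. Then
$$(1-g)p=(p-c)_+=(\min\{p,o\}-c)_++(p-\max\{o,c\})_+.$$
The first summand is at most $(o-c)_+$. The square of the second is at most $4p(\sqrt p-\sqrt o)^2$. Hence $1-g=g'+g''$ with $g',g''\ge0$ and
$$\int g'\,d\pi_2\le\epsilon_2,\qquad\|g''\|_{L^2(\pi_2)}\le2H(\pi_2,\nu).$$
The measure $(fg'\pi)_1$ has mass at most $\epsilon_2$. Write $(fg''\pi)_1=\varphi\mu_c$, where $0\le\varphi\le1$. Since $f\le1$ and $f\pi_1\le\mu_c$, Cauchy–Schwarz gives
$$\|\varphi\|_{L^2(\mu_c)}^2=\int\varphi(x)f(x)g''(y)\,d\pi\le\|\varphi\|_{L^2(\mu_c)}\|g''\|_{L^2(\pi_2)}.$$

Collecting the four pieces, we obtain $\xi=\xi'+\xi''$ with
$$0\le\xi',\xi''\le1,\qquad\|\xi'\|_1\le\epsilon_1+\epsilon_2,\qquad\|\xi''\|_2\le2h.$$
Finally, $\|\xi'\|_{1/w}\le\|\xi'\|_1^w$ and $\|\xi''\|_{1/w}\le\|\xi''\|_2^{\min\{2w,1\}}$. The argument for $\zeta$ is symmetric. ∎

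### B.2 Proof of Theorem 2.3(a), Remark 2.4 and (5)

**The inequality.** Let $\alpha=(1-a_1)\mu_c+a_1\mu_a$. By data processing, $\mathrm{KL}(\mu,\alpha)\le\mathrm{kl}(\epsilon_1,a_1)\le\rho_1$. Since $\alpha\ge(1-a_1)\mu_c$, we also have $\mathrm{KL}(\mu_c,\alpha)\le\kappa_1$. Define $\beta$ in the same way.

As in [15], we rescale a clean plan. For $\gamma\in\Pi(\mu_c,\nu_c)$, identity (3) gives
$$J(m\gamma,\alpha,\beta)\le m^2\mathcal E(\gamma)+m(\tau_1\kappa_1+\tau_2\kappa_2)+T(m\log m-m+1)=m^2\mathcal E(\gamma)+T(1-m).$$
This proves (4). For Remark 2.4, the proof in [10, Appendix B.1] supplies a feasible $\alpha$ with $\mathrm{KL}(\mu_c,\alpha)\le\Lambda_1$. We use that choice when $\Lambda_1<\kappa_1$, and do likewise for $\beta$.

**Sharpness.** Choose $N\ge1$ with $\epsilon_i/N\le1-\epsilon_i$ for both $i$. Let $X=Y=\{0,\dots,N\}$ as sets, with all nonzero distances equal to $r$ in $X$ and to $2r$ in $Y$. Take $\mu_c=\nu_c=\delta_0$, and let the outliers be uniform on $\{1,\dots,N\}$. This is an instance of both classes, and $G=0$.

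Every feasible $\alpha$ satisfies $\alpha(x)\le1-a_1$ for all $x$. Otherwise $\mu(x)\le1-\epsilon_1\le1-a_1<\alpha(x)$, and the minimality of $a_1$ gives
$$\mathrm{KL}(\mu,\alpha)\ge\mathrm{kl}(\mu(x),\alpha(x))\ge\mathrm{kl}(1-\epsilon_1,\alpha(x))=\mathrm{kl}(\epsilon_1,1-\alpha(x))>\rho_1.$$
Similarly, $\beta(y)\le1-a_2$ for all $y$.

For each $r\ge1$, choose a feasible triple with $J\le R+1/r\le T+1$. Pass to a convergent subsequence as $r\to\infty$. Since $L(z,z')\ge r^{2q}$ for $z\ne z'$, the limiting plan has the form $t\delta_{(x,y)}$ with $t\in[0,1]$. Along this subsequence, lower semicontinuity of KL yields
$$\liminf R\ge T\big(t\log(t/m)-t+1\big)\ge T(1-m).$$

**The estimates (5).** For $0<a\le\epsilon<1$,
$$\epsilon\log(\epsilon/a)-\epsilon\le\mathrm{kl}(\epsilon,a)\le\epsilon\log(\epsilon/a).$$
This gives the bounds on $a_i$. The number $m$ is the geometric mean of $1-a_1$ and $1-a_2$ with weights $\tau_i/T$. It lies between their minimum and their weighted arithmetic mean, which gives the remaining bounds. ∎

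### B.3 Proof of Theorem 2.3(b) and (c)

**Upper bounds.** Fix a feasible triple with $J<\infty$. Put $K_1=\mathrm{KL}(\pi_1,\alpha)$ and $K_2=\mathrm{KL}(\pi_2,\beta)$. The triangle inequality for $H$ gives
$$h\le\sum_i\big(\sqrt{K_i}+\sqrt{\rho_i}\big). \tag{7}$$
Model (1) implies (6). By Lemma B.1(iii) and (iv), with $C_0=2\cdot4^{q+1}$,
$$G\le\mathcal E(\gamma)\le\mathcal E(\pi)+C_0S\sum_i\big(\epsilon_i^\omega+\rho_i^\theta+K_i^\theta\big). \tag{8}$$
For $A>0$, the quantity $AK^\theta-\tau K$ is positive only if $K^{1-\theta}<A/\tau$. It is therefore at most $A(A/\tau)^{\theta/(1-\theta)}$. Subtract $J=\mathcal E(\pi)+\sum_i\tau_iK_i$ from (8). Since $\theta/(1-\theta)\le1$, we obtain
$$G-J\lesssim S\sum_i\big[\epsilon_i^\omega+\rho_i^\theta+(S/\tau_i)^{\theta/(1-\theta)}\big].$$
Also $G-J\le G\le2\int U\,d\gamma\le4M$. This proves the upper bound in (b).

For (c), Lemma B.1(i), (ii) and Pinsker's inequality give
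$$G\le\mathcal E(\pi)+B\sum_i\big(\sqrt{2K_i}+\sqrt{2\rho_i}+2\epsilon_i\big).$$
The claim follows from $B\sqrt{2K}-\tau K\le B^2/(2\tau)$.

**Lower bound in (b).** By scaling, assume $\sigma=1$. Take $X=Y=\mathbb R$ and $b(p,r)=(1-p)\delta_0+p\delta_r$. For $p,p'\le\frac12$,
$$\mathrm{GW}(b(p,r),b(p',r))=2r^{2q}\,|p-p'|\,(1-|p-p'|). \tag{9}$$
Indeed, $L=r^{2q}$ when exactly one of $z,z'$ is off the diagonal, and $L=0$ otherwise. A coupling with off-diagonal mass $w$ thus costs $2r^{2q}w(1-w)$. The possible values are $w\in[|p-p'|,p+p']$, and $p+p'\le1-|p-p'|$. So the minimum is at the left endpoint.

By symmetry, it suffices to obtain each of the three terms with $i=1$, truncated at one. Terms equal to zero need no example.

*The contamination term.* Let $t=\min\{\epsilon_1,\frac12\}$. Take $\mu_c=\delta_0$ and $\mu=\nu=\nu_c=b(t,t^{-1/k})$. This is an instance with $R=0$ and $G\ge t^\omega\ge\epsilon_1^\omega/2$.

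*The two relaxation terms.* For $t\in(0,\frac12]$, take $\mu=\mu_c$ and $\nu=\nu_c$, where
$$(\mu_c,\nu_c)=\begin{cases}\big(b(t,t^{-1/k}),\ b(t/2,t^{-1/k})\big),&\omega\le\frac12,\\[2pt] \big(b(\tfrac12,1),\ b(\tfrac12-\tfrac{\sqrt t}4,1)\big),&\omega>\frac12.\end{cases}$$
Both laws lie in $\mathcal G_k(1)$, and (9) gives $G\ge\frac38t^\theta$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, their KL divergence in either order is at most $t$. Let $\pi$ be the diagonal coupling of $\nu_c$ with itself, so that $\mathcal E(\pi)=0$. Let $\beta=\nu_c$.

- With $t=\min\{\rho_1,\frac12\}$, the choice $\alpha=\nu_c$ is feasible. Hence $R=0$ and $G-R\gtrsim\min\{1,\rho_1^\theta\}$.
- With $t=\min\{\frac12,(8\tau_1)^{-1/(1-\theta)}\}$, the choice $\alpha=\mu_c$ gives $R\le\tau_1t\le t^\theta/8$. Hence $G-R\ge t^\theta/4\gtrsim\min\{1,\tau_1^{-\theta/(1-\theta)}\}$. ∎

### B.4 Proof of Corollary 2.5

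Substitute the stated parameters into Theorem 2.3 and use (5). This gives the upper bounds $C_qS\epsilon^\theta$ and $B(\sqrt{2\epsilon}+4\epsilon)$.

For the first lower bound, consider any tuning. If $\rho_1\ge\epsilon$ or $\tau_1\le S\epsilon^{\theta-1}$, apply Theorem 2.3(b). Otherwise, part (a) and (5) give a worst-case error of at least $\tau_1a_1\ge e^{-2}S\epsilon^\theta$.

For the second lower bound, scale to $D=1$. We may assume that $\epsilon$ is small and that the tuning has worst-case error $\mathrm{err}\le\sqrt{2\epsilon}$. The examples in B.3 with $k=\infty$ have diameter at most one. They force $\rho_i=O(\epsilon)$ and $1/\tau_i=O(\sqrt\epsilon)$. Put
$$s_i=(1-\sqrt\epsilon)\sqrt{\rho_i/2},\qquad t_i=s_i+\frac1{2\tau_i},\qquad t=t_1+t_2=O(\sqrt\epsilon).$$
Writing $b(p)=b(p,1)$, choose
$$\mu=\mu_c=b(\tfrac12),\quad\nu=\nu_c=b(\tfrac12-t),\quad\alpha=b(\tfrac12-s_1),\quad\beta=b(\tfrac12-t+s_2).$$
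Let $\pi$ be the diagonal coupling of $b(\frac12-t_1)$ with itself.

For $p,p'\in[\frac12-t,\frac12]$, Taylor's theorem gives $\mathrm{kl}(p,p')\le2(p-p')^2/(1-4t^2)$. For small $\epsilon$ we have $(1-\sqrt\epsilon)^2\le1-4t^2$, so the triple is feasible. Its objective is at most $(1-4t^2)^{-1}\sum_i1/(2\tau_i)$. Since $G=2t(1-t)$,
$$\mathrm{err}\ge\sum_i\Big(\sqrt{2\rho_i}+\frac1{2\tau_i}\Big)-O(\epsilon).$$
Theorem 2.3(a) and (5) also give $\mathrm{err}\ge\sum_i\tau_ia_i$. Add these two bounds and use $\tau a+1/(2\tau)\ge\sqrt{2a}$:
$$2\,\mathrm{err}\ge\sum_i\big(\sqrt{2\rho_i}+\sqrt{2a_i}\big)-O(\epsilon)\ge2\sqrt{2\epsilon}-O(\epsilon).$$
The last step uses $(\sqrt\epsilon-\sqrt{a_i})^2\le\mathrm{kl}(\epsilon,a_i)\le\rho_i$. ∎

## C Proof Details for the Optimal Estimators

### C.1 Proof of Theorem 3.1

(a) We use an observation from [6]. Two laws $p,p'$ have a common Huber contamination of level $\epsilon$ if and only if $\mathrm{TV}(p,p')\le\epsilon/(1-\epsilon)$. Indeed, a common contamination is a probability measure dominating $(1-\epsilon)(p\vee p')$, which has mass $(1-\epsilon)(1+\mathrm{TV}(p,p'))$.

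Let $\pi$ be feasible for PGW. Then $\mu$ is a common contamination of $\pi_1$ and $\mu_c$, and similarly for $\nu$. Lemma B.1(i) therefore gives $\Delta\le\eta$. Every clean coupling is feasible for PGW, so Lemma B.1(ii) yields
$$0\le G-\mathrm{PGW}(\mu,\nu)\le B(2\eta-\eta^2).$$
This proves the upper bound.

For the lower bound, give $X=Y=\{0,\dots,N\}$ the metric whose nonzero distances equal $D$. Let $p_t$ put mass $1-t$ at $0$ and mass $t/N$ at each other point. Choose $t_i\in[0,\epsilon_i/(1-\epsilon_i)]$ with $t_1+t_2=\eta$. By the observation above, the clean pairs $(p_{t_2},p_{t_2})$ and $(p_\eta,p_0)$ can produce the same data. Their costs are $0$ and $B(2\eta-\eta^2-\eta^2/N)$. Any estimator errs by at least half the difference on one of them. Let $N\to\infty$.

(b) By Lemma B.1(i) and (iii), every probability measure $\pi$ satisfies
$$G\le\mathcal E(\pi)+4^{q+1}S\big(\mathrm{TV}(\pi_1,\mu_c)+\mathrm{TV}(\pi_2,\nu_c)\big)^\omega. \tag{10}$$
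The triangle inequality and subadditivity of $t^\omega$ give $G\le\mathrm{AGW}(\mu,\nu)+4^{q+1}S(\epsilon_1+\epsilon_2)^\omega$. Substituting clean couplings into the definition of AGW gives the other direction.

Now let $\epsilon_1=\epsilon_2=\epsilon\le\frac12$. A plan feasible for PGW has $\mathrm{TV}(\pi_1,\mu)\le\epsilon$ and $\mathrm{TV}(\pi_2,\nu)\le\epsilon$. Thus (10) gives $G\le\mathrm{PGW}(\mu,\nu)+4^{q+1}S(4\epsilon)^\omega$.

Conversely, let $\mu'=(\mu\wedge\mu_c)/|\mu\wedge\mu_c|$, and define $\nu'$ likewise. Then $(1-\epsilon)\mu'$ is dominated by both $\mu$ and $\mu_c$. In particular, $\mu'\in\mathcal G_k(2^{1/k}\sigma)$ and $\mathrm{TV}(\mu',\mu_c)\le\epsilon$. Apply (10) with $(\mu',\nu')$ as the clean pair and $\pi\in\Pi(\mu_c,\nu_c)$:
$$\mathrm{PGW}(\mu,\nu)\le\mathrm{GW}(\mu',\nu')\le G+2\cdot4^{q+1}S(2\epsilon)^\omega.$$

The lower bound uses the two-point example of [9]. Assume $\epsilon_1\ge\epsilon_2$ and $\epsilon_1>0$, and put $t=\min\{\epsilon_1,\frac12\}$. Take $\mu=b(t,\sigma t^{-1/k})$ and $\nu=\nu_c=\delta_0$. Under (1), these data are consistent with both $\mu_c=\delta_0$ and $\mu_c=\mu$. By (9), the two costs differ by at least $St^\omega$. ∎

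### C.2 Proof of Corollary 3.2

For finite $k$, put
$$\hat\sigma^k=\int d_X(\cdot,x_0)^k\,d\hat\mu+\int d_Y(\cdot,y_0)^k\,d\hat\nu.$$
For $k=\infty$, put $\hat\sigma=\sigma$. Then $\hat\mu,\hat\nu\in\mathcal G_k(\hat\sigma)$ almost surely, and $\mathbb E\hat\sigma^{2q}\le2S$ by Jensen's inequality.

The corrupted empirical measures satisfy (6) with $(\hat\mu,\hat\nu)$ as the clean pair. Since PGW does not depend on $\sigma$, Theorem 3.1(b) applies to each realization and gives $|\tilde G-\hat G|\lesssim\hat\sigma^{2q}\epsilon^\omega$. The first claim follows from the triangle inequality. For the second, use also $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and Jensen's inequality. ∎

## D Proof Details for Recovery of the Transport Plan

In the first two proofs, $Q,\gamma,\xi,\Delta$ are obtained from $\pi$ as in B.1, and $K_i$ is as in B.3.

### D.1 Proof of Theorem 4.1

Write $K_1+K_2=\epsilon x$. By (4) and (5), $R\le G+2S\epsilon^\theta$. The hypothesis on $J$ then gives
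$$\mathcal E(\pi)+S\epsilon^\theta x\le G+3S\epsilon^\theta.$$
Inequality (8) gives
$$G\le\mathcal E(\gamma)\le\mathcal E(\pi)+C_0S\epsilon^\theta(4+2x^\theta).$$
Hence $x\le3+C_0(4+2x^\theta)$. Since $\theta\le\frac12$, this forces $x\lesssim1$. The two displays now yield $\mathcal E(\gamma)-G\lesssim S\epsilon^\theta$.

By (7), $h\lesssim\sqrt\epsilon$. Lemma B.1(i) and (iv), with $w=1$, give $\|\pi-\gamma\|\le2\Delta\le4\epsilon+4h\lesssim\sqrt\epsilon$. ∎

### D.2 Proof of Theorem 4.2

Here $G=0$, so $R\le2\tau\epsilon$ by (4). Every minimizer therefore satisfies the hypothesis.

*Step 1: most of $Q$ lies on $\Gamma$.* The bound $J\le2\tau\epsilon$ gives $\mathcal E(\pi)\le2B\epsilon$ and $K_1+K_2\le2\epsilon$. By (7), $h\le4\sqrt\epsilon$. Lemma B.1(iv) with $w=\frac12$, followed by (ii), gives
$$\Delta\le\|\xi\|_2\le10\sqrt\epsilon,\qquad\mathcal E(\gamma)\le22B\sqrt\epsilon.$$
By rigidity,
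$$1-Q(\Gamma)\le1-\gamma(\Gamma)+\Delta\le32\sqrt\epsilon/\lambda\le\lambda/4.$$

*Step 2: the mass of $Q$ outside $\Gamma$ has order $\epsilon$.* Fix $i\ne j$. The coupling induced by the transposition $(i\,j)$ has cost $4n^{-2}\sum_{l\ne i,j}|d_{il}-d_{jl}|^2$, and it puts mass $2/n$ outside $\Gamma$. Rigidity gives $n^{-1}\sum_l|d_{il}-d_{jl}|^2\ge\lambda B/2$. Since $Q(x_l,y_l)\le1/n$,
$$\sum_l|d_{il}-d_{jl}|^2\,Q(x_l,y_l)\ge\lambda B/2-B(1-Q(\Gamma))\ge\lambda B/4.$$
The measure $Q$ is supported on clean pairs. Multiply by $2Q(x_i,y_j)$ and sum over $i\ne j$ to get $\mathcal E(Q)\ge\frac12\lambda B\,Q(\Gamma^c)$. Hence $Q(\Gamma^c)\le4\epsilon/\lambda$.

*Step 3: counting rows.* We also have $H(\pi_1,\mu_c)\le h+\sqrt{2\epsilon}\le6\sqrt\epsilon$. Apply Markov's inequality to the bounds on $\|\xi\|_2^2$, $Q(\Gamma^c)$ and $H(\pi_1,\mu_c)^2$. All but $C\epsilon n/\lambda$ indices satisfy
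$$\xi(x_i)\le\frac18,\qquad\sum_{j\ne i}Q(x_i,y_j)\le\frac1{8n},\qquad\pi_1(x_i)<\frac3{2n}.$$
For these indices, $\pi(x_i,y_i)\ge Q(x_i,y_i)\ge\frac3{4n}>\frac12\pi_1(x_i)$. ∎

### D.3 Proof of Proposition 4.3

We apply the union-bound argument for asymmetry of random graphs [8, 13] to pairs of permutations. For a permutation $s$, let $\ell_s$ be the number of points it moves, and let $\gamma_s$ be the coupling it induces.

Fix $s,t$ with $\ell=\max\{\ell_s,\ell_t\}\ge1$. By symmetry, assume $\ell=\ell_s$. There are at least $\ell(n-3)$ ordered pairs $(i,j)$ with $s(i)\ne i$ and $j\notin\{i,s(i),t^{-1}(s(i))\}$. Each compares two distinct edge variables, $A_{ij}$ and $A_{s(i)t(j)}$.

An edge variable occurs in at most four comparisons, so each comparison shares a variable with at most six others. We can therefore select at least $\ell(n-3)/7$ comparisons on disjoint variables. They disagree independently with probability $\frac12$. By Hoeffding's inequality, at least a quarter of them disagree, except with probability at most $e^{-\ell(n-3)/56}$.

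At most $n^{2\ell}$ pairs $(s,t)$ have a given value of $\ell$, and $\sum_{\ell\ge1}n^{2\ell}e^{-\ell(n-3)/56}\to0$. Thus, with probability tending to one, all pairs satisfy
$$\iint L\,d\gamma_s\,d\gamma_t\ge\frac{\ell(n-3)}{28n^2}\ge\frac{\ell_s+\ell_t}{60n},$$
where the last step holds for $n\ge45$.

By Birkhoff's theorem, every $\gamma\in\Pi(\mu_c,\nu_c)$ is a convex combination $\sum_sw_s\gamma_s$, and then $1-\gamma(\Gamma)=\sum_sw_s\ell_s/n$. Averaging the last display with weights $w_sw_t$ gives $\mathcal E(\gamma)\ge(1-\gamma(\Gamma))/30$. Since $B=4$, this is $\frac1{120}$-rigidity. ∎
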